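\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{On the Exact Worst-Case Cost of Discarding Samples in Status Update Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source that discards packets keeps its destination fresh, but leaves it with a delayed and incomplete record of the observed process. We determine the exact worst-case cost of this record for estimation. Suppose that a predictor, for any process and any nonnegative loss, has regret at most $B$ on every finite sequence of samples that it observes without delay. The \textit{predictive age} $\Gamma$ of a status update system is the smallest constant such that the destination can always achieve time-integrated regret $\Gamma B$. We consider stationary systems with finite average age whose timing is independent of the observed process. For all of them, we prove that $\Gamma$ is the least mean spacing of a sequence with stationary spacings that fits inside the set of ages of the delivered samples. We then show that $\Gamma$ \textit{equals the average age} for the M/M/1/1, M/M/1/2 and M/M/1/2* packet management policies, at all arrival and service rates. The same holds for every Poisson-driven network in which the fate of a packet does not depend on events before its generation. In these systems, packets carrying the entire history of the process would give no better constant. The equality can fail when sampling is too regular: the age-optimal waiting policy for a unit-rate exponential server has $\Gamma>3.2$, against $\Gamma=2$ without waiting. A source that can sample at will, store samples and receive instant acknowledgments can always bring the constant below $150$ times the average age.
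\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver that monitors a remote process uses the samples to track a vehicle, forecast a channel or raise an alarm. The \textit{age of information} \cite{Kaul}, the time since the freshest delivered sample was taken, measures how well a network serves such a receiver without reference to the process or the task. Costa, Codreanu and Ephremides \cite{Costa} showed that the age can be reduced by \textit{packet management}, that is, by discarding samples at the source. They calculated the average age for three such policies.

They also pointed out a limitation. The age depends on one sample, while an estimator may need many, and they left open the trade-off between freshness and the availability of multiple samples. For a Markov process there is no conflict, because the freshest sample makes the others useless. For other processes it is not evident that the age guarantees anything. A periodic sampler can have a very small age and still miss part of the signal forever.

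In this work we settle the worst-case form of this question. We start from an ideal predictor, which sees each sample before it has to make its next prediction. Many results in information theory and learning say that the total loss of such a predictor exceeds a reference loss by at most a budget $B$, whatever the sampling times. The budget may be an entropy, a mutual information or the logarithm of a number of experts. The real destination has to predict at every instant, from samples that are late and mostly missing. We call $\Gamma$ its \textit{predictive age} if $\Gamma B$ is the best bound on its time-integrated excess loss that holds for all tasks.

We assume throughout that the system is stationary, that its average age $\Delta$ is finite, and that its timing is independent of the observed process. We prove the following.

\textbf{(\textit{i})} For every such system, $\Gamma$ is given by an exact variational formula that involves only the delivered time stamps (Theorem~\ref{thm:formula}). One rule for selecting samples at the destination attains it for all tasks at once.

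\textbf{(\textit{ii})} For the three policies of \cite{Costa}, with Poisson arrivals and exponential service, $\Gamma=\Delta$ at every load (Theorem~\ref{thm:three}). The same is true in Poisson-driven networks that give absolute priority to fresh packets, with any topology and service distributions (Theorem~\ref{thm:fresh}). No encoding of the packets can give a constant below $\Delta$. In these systems, therefore, the discarded samples have no worst-case cost beyond the age.

\textbf{(\textit{iii})} In general $\Gamma/\Delta$ is unbounded, and minimizing the age can increase $\Gamma$ (Theorem~\ref{thm:alias}). If the source can sample at will, store samples and learn of deliveries instantly, then a suitable choice of raw samples achieves the constant $150\Delta$ in every system (Theorem~\ref{thm:repair}).

These are statements about the worst task. For a particular process, the loss may be far below our bounds, and policies may rank differently.

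\subsection{Related Work}

The age of information was analyzed for first-come-first-served queues in \cite{Kaul} and with packet management in \cite{Costa}. Preemptive networks were studied in \cite{Bedewy,YatesNet}, and the benefit of waiting before sampling in \cite{Lazy,Wait}.

Known relations between age and estimation rest on a model of the source. With signal-independent sampling, the mean square error for a Wiener process is the age \cite{Wiener}. For a stationary Markov source, the information held by the receiver is a function of the age \cite{Cyr}. Shisher, Sun and Hou \cite{Shisher} treat non-Markov data and inference from the latest received feature. They show that the error need not be monotone in the age, and they let the source select an older feature from a buffer. Moltafet \textit{et al.} \cite{Dispersion} calculate the ages of earlier delivered samples. We use the whole set of these ages, and we do not fix a source or a loss.

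The closest ideas come from online learning. Weinberger and Ordentlich \cite{WO} handle a constant delay by running a delay-free predictor on interleaved arithmetic progressions, and Joulani \textit{et al.} \cite{Joulani} extend this reduction to variable delays. The chains that we use are a random, continuous-time version of those progressions. Missing observations are treated in \cite{Label}. Ryabchenko, Attias and Roy \cite{Capacity} combine delay with a limit on the number of outstanding observations, and obtain minimax regret rates up to logarithmic factors. These works concern slotted time and do not identify an exact constant for a queue.

We borrow several tools. The averaging identity \eqref{eq:palm} is the inverse construction of Palm theory \cite{BB}. Our converse combines a separation argument in the manner of Strassen \cite{Strassen} with secret sharing for general access structures \cite{ISN,BL}. Lemma~\ref{lem:rost} is a case of Rost's embedding theorem \cite{Rost}. The use of random sampling against aliasing goes back to \cite{SS}, and the use of one random sample per block appears, for example, in \cite{Capacity}.

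\subsection{Organization}

Section~\ref{sec:model} describes the systems and the prediction tasks. Section~\ref{sec:metric} defines the predictive age, proves the general formula and applies it to estimation. Section~\ref{sec:queues} evaluates it for the three packet management policies, and Section~\ref{sec:other} treats other systems. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:final} concludes.

\section{Problem Statement and System Model}\label{sec:model}

A process $X$ is observed at a source node. Packet $k$ carries the sample $X_{t_k}$ and its time stamp $t_k$. It reaches the destination at time $t'_k>t_k$, where $t'_k=\infty$ if it is discarded. The family $\{(t_k,t'_k)\}$ is stationary under time shifts and has finitely many time stamps in each bounded interval. The destination remembers everything it has received.

\begin{defn}[Age Set and Average Age]
The \textit{age set} at time $t$ is
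\[
S(t)=\{t-t_k:\ t'_k\le t\}\subset(0,\infty).
\]
The \textit{age} is $\Delta(t)=\min S(t)$, the freshest time stamp is $U(t)=t-\Delta(t)$, and the \textit{average age} is $\Delta=\E[\Delta(t)]$.
\end{defn}

We assume $\Delta<\infty$. The law of $S(t)$ does not depend on $t$, and $S$ denotes a set with this law. It is locally finite, and it is unbounded because $S(t)\supset S(t-n)+n$ for every $n$.

In the three models of \cite{Costa}, samples arrive as a Poisson process of rate $\lambda$ at one non-preemptive exponential server of rate $\mu$. The M/M/1/1 queue discards every sample that finds the server busy. The M/M/1/2 queue has one waiting place, and discards a sample that finds it occupied. In the M/M/1/2* queue such a sample replaces the waiting one. The average ages are \cite{Costa}
\begin{align}
\Delta_{M/M/1/1}&=\frac1\lambda+\frac2\mu-\frac1{\lambda+\mu},\label{eq:d1}\\
\Delta_{M/M/1/2}&=\frac1\lambda+\frac3\mu-\frac{2(\lambda+\mu)}{\lambda^2+\lambda\mu+\mu^2},\\
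\Delta_{M/M/1/2^*}&=\frac1\lambda+\frac2\mu+\frac{2\lambda+\mu}{(\lambda+\mu)^2}-\frac{2(\lambda+\mu)}{\lambda^2+\lambda\mu+\mu^2}.\label{eq:d3}
\end{align}

We now describe what the destination does with the samples. All processes and rules are jointly measurable, and logarithms are natural.

\begin{defn}[Task and Guarantee]
A \textit{task} consists of a horizon $\tau$, an observed process $X$ and a target process $Y$ on $[0,\tau]$, and a nonnegative loss that depends on $t$, on an action and on $Y_t$. The pair $(X,Y)$ is independent of the system. A \textit{predictor} chooses an action from $t$ and the time-stamped samples at a finite set of times $A\subset[0,t)$. Let $L(t,A)$ be its expected loss.

Let $B\ge0$, and let $r\ge0$ be an integrable function. The predictor has \textit{guarantee} $(B,r)$ if, for all $n$ and all $0\le u_1<\dots<u_n\le\tau$,
\begin{equation}\label{eq:guar}
\sum_{i=1}^n L\bigl(u_i,\{u_1,\dots,u_{i-1}\}\bigr)\le B+\sum_{i=1}^n r(u_i).
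\end{equation}
\end{defn}

Here $r$ is the reference loss and $B$ bounds the regret. The process $X$ need not be stationary or Markov, and it may be deterministic. As an example, let $Y=X$ have finitely many possible paths, and use the logarithmic loss. For the Bayes predictor, the left side of \eqref{eq:guar} is the entropy $H(X_{u_1},\dots,X_{u_n})$. Hence this predictor has guarantee $(H(X),0)$.

\section{A Metric for Estimation From Status Updates}\label{sec:metric}

A \textit{destination rule} chooses an action at each time $t\in[0,\tau]$, possibly at random, from the data $\mathcal D_t$ received by then. Packets generated before time $0$ contribute only their timing.

\begin{defn}[Predictive Age]
The \textit{predictive age} $\Gamma$ is the infimum of the constants $c$ with the following property. For every task, and every predictor with a guarantee $(B,r)$, some destination rule satisfies
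\begin{equation}\label{eq:conv}
\E\int_0^\tau(\text{loss at time }t)\,dt\le cB+\int_0^\tau r(t)\,dt .
\end{equation}
\end{defn}

\begin{defn}[Chain]
A \textit{chain} is a stationary sequence $G_1,G_2,\dots$ of positive random variables with finite mean, coupled with $S$ so that, almost surely,
\[
C:=\{G_1,\ G_1+G_2,\ G_1+G_2+G_3,\ \dots\}\subset S .
\]
Its \textit{mean step} is $\E[G_1]$.
\end{defn}

The distance from the present to the first selected sample must thus look like any other spacing of the chain.

\begin{thm}\label{thm:formula}
For every system as in Section~\ref{sec:model},
\[
\Gamma=\min\{\E[G_1]:\ (G_i)\text{ is a chain}\},
\]
with $\Gamma=\infty$ if there is no chain. If $\Gamma<\infty$, then \eqref{eq:conv} holds with $c=\Gamma$ when the given predictor is applied to a random subset of the delivered samples, selected by a rule that does not depend on the task. In particular $\Gamma\ge\Delta$, with equality if and only if some chain has $G_1=\min S$ almost surely.
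\end{thm}

The last sentence follows from the formula because $G_1\ge\min S$. We prove the two directions of the formula in turn.

\subsection{Achievability}

Fix a chain. At time $t$, the destination draws $C$ from its conditional law given $S=S(t)$. It applies the predictor to the samples at the times $A_t=(t-C)\cap[0,t)$, all of which it holds. By independence, its expected loss is $\E[L(t,A_t)]$.

Extend $(G_i)$ to a stationary sequence indexed by $\mathbb Z$. Put $x_0=0$ and $x_i=x_{i-1}-G_i$. By the ergodic theorem, $x_i\to\mp\infty$ as $i\to\pm\infty$. Let $C_i=\{x_i-x_j:j>i\}$, so that $C_0=C$. For measurable $\Phi\ge0$, shifting the indices in the $i$th term by $-i$ gives
\begin{equation}\label{eq:palm}
\E\int_0^{G_1}\sum_i\Phi(x_i+v,C_i)\,dv
=\sum_i\E\int_{-x_{-i}}^{-x_{1-i}}\Phi(t,C)\,dt
=\int_{\mathbb R}\E[\Phi(t,C)]\,dt,
\end{equation}
since the intervals in the middle expression partition $\mathbb R$.

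Apply \eqref{eq:guar} to the finite set $\{x_i+v\}\cap[0,\tau]$, integrate over $v\in[0,G_1]$, and take expectations. Using \eqref{eq:palm} on both sides, we obtain
\begin{equation}\label{eq:transfer}
\int_0^\tau\E[L(t,A_t)]\,dt\le\E[G_1]\,B+\int_0^\tau r(t)\,dt .
\end{equation}
Hence $\Gamma\le\E[G_1]$. Note that \eqref{eq:transfer} holds for any measurable $L\ge0$ that satisfies \eqref{eq:guar}.

\subsection{Converse}

Suppose that $\Gamma<\infty$, and fix $c>\Gamma$. We construct a chain, first in discrete time.

\subsubsection{Discretization}
Fix $\eta>0$ and $n\ge1$, and let cell $i$ be $[i\eta,(i+1)\eta)$. Seen from a time in cell $i$, the \textit{pattern} of a set of earlier times is the set of $j\in\{0,\dots,n\}$ such that cell $i-j$ contains one of them. Let $\pi$ be the law of the pattern of the delivered time stamps, seen from an independent uniform time in a cell.

Form a directed graph on the patterns. For each pattern $P$ and each $g\in\{0,\dots,n+1\}$, it has an edge of length $g\eta$ from $P$ to
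\[
\bigl(\{g\}\cup(P+g)\bigr)\cap\{0,\dots,n\}.
\]
A \textit{circulation} is a probability law on the edges under which the head and the tail have the same law. We call that law its vertex law.

We claim that some circulation has mean length at most $c$ and a vertex law $\nu$ that is dominated by $\pi$. Domination means that there is a coupling of $Q\sim\nu$ and $P\sim\pi$ with $Q\subset P$.

Suppose not. The pairs (vertex law, mean length) of circulations form a compact convex set. It is disjoint from the closed convex set of pairs $(\nu,\ell)$ with $\nu$ dominated by $\pi$ and $\ell\in(-\infty,c]$. Therefore some functional $\E_\nu[f_0]-\kappa\ell$ is negative on the first set and positive on the second. Letting $\ell\to-\infty$ shows that $\kappa\ge0$.

Put $f(P)=\min_{Q\subset P}f_0(Q)$. This function is nonincreasing under inclusion, and $f\le f_0$. When $P\sim\pi$, the law of a minimizing $Q$ is dominated by $\pi$. Hence
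\begin{equation}\label{eq:sep}
\E_\pi[f]>\kappa c .
\end{equation}
The uniform law on the edges of a cycle is a circulation. So the sum of $f(\text{head})-\kappa\cdot\text{length}$ over any cycle is negative. By deleting cycles, we see that this sum is bounded above over all finite paths.

For $0\le u_1<\dots<u_m\le\tau$, let $P_i$ be the pattern of $\{u_1,\dots,u_{i-1}\}$ seen from $u_i$. These patterns follow a path of total length at most $\tau$. Thus there is $B_0\ge0$, independent of $\tau$, $m$ and the $u_i$, with
\begin{equation}\label{eq:path}
\sum_{i=1}^m f(P_i)\le\kappa\tau+B_0 .
\end{equation}

\subsubsection{A Hard Task}
Choose a constant $r\ge0$ with $f+r>0$, and let $M=f(\emptyset)+r$. Independently for each $i\in\mathbb Z$, make the following draws.

Draw a fair bit $y_i$, which is the target throughout cell $i$, and an independent $\Theta_i$ uniform on $(0,M)$. Call a pattern $P$ \textit{qualified} if $f(P)+r<\Theta_i$. The empty pattern is never qualified. For each nonempty $P$, draw fresh fair bits $\xi_{i,P,j}$, $j\in P$, conditioned to have parity $y_i$ if $P$ is qualified.

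Throughout cell $h$, the sample $X_t$ is the finite list of all $\xi_{i,P,j}$ with $i-j=h$. The action is a guess of the target, and a wrong guess costs $2M$.

Suppose that the available samples have pattern $Q$, seen from cell $i$. Let the predictor guess the parity of $(\xi_{i,Q,j})_{j\in Q}$. It is right if $Q$ is qualified, and right with probability $1/2$ otherwise. Its expected loss is therefore $f(Q)+r$.

No rule does better. If $Q$ is not qualified, then neither is any subset of $Q$. Each qualified pattern then has an unobserved bit, so, given $\Theta_i$, the samples are independent of $y_i$.

By \eqref{eq:path}, the predictor has guarantee $(\kappa\tau+B_0,r)$. Let $\tau$ be a multiple of $\eta$. Every destination rule has expected integrated loss at least $\tau(\E_\pi[f]+r)$, since omitting time stamps before $0$ can only increase $f$. Inequality \eqref{eq:conv} now gives $\tau\E_\pi[f]\le c(\kappa\tau+B_0)$. For large $\tau$ this contradicts \eqref{eq:sep}, which proves the claim.

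\subsubsection{Passage to the Limit}
The circulation defines a stationary two-sided Markov chain of consecutive edges. Let $G_1,G_2,\dots$ be the edge lengths read backwards from the vertex $Q$ at step $0$. They are stationary, with mean at most $c$. By the definition of the edges, $(G_1+\dots+G_i)/\eta$ belongs to $Q$ whenever it is at most $n$. Couple $Q$ inside the pattern of the delivered time stamps. Then each partial sum that is at most $n\eta$ lies within $\eta$ of $S$.

Write $S=\{Z_1<Z_2<\cdots\}$, and let $n\to\infty$ with $\eta=n^{-1/2}$ and $c=\Gamma+1/n$. The joint laws of $((G_i),(Z_j))$ are tight in the product topology. By Skorokhod's representation, a subsequence can be made to converge almost surely in every coordinate.

The limit $(G_i)$ is stationary, and $\E[G_1]\le\Gamma$ by Fatou's lemma. Since $Z_j\to\infty$, only finitely many indices $j$ are involved in approximating a given partial sum. Hence every limiting partial sum belongs to $S$. In particular $G_1>0$, and by stationarity all $G_i>0$. The limit is a chain, and Theorem~\ref{thm:formula} is proved.\hfill$\blacksquare$

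\subsection{Consequences for Estimation}

\begin{cor}\label{cor:est}
Let $\Gamma<\infty$.

(a) If $X$ has a finite alphabet and $W$ is any random variable jointly distributed with $X$, then
\[
\int_0^\tau H(X_t|\mathcal D_t)\,dt\le\int_0^\tau H(X_t|W)\,dt+\Gamma\, I(W;X).
\]

(b) Let $X_t\in[0,1]^N$ list the losses of $N$ experts at time $t$. There is a randomized destination rule whose expected integrated regret to the best expert is at most $\sqrt{\Gamma\tau(\ln N)/2}$, for every fixed measurable path $X$.

(c) Let $X$ be a real Gaussian process. Let $\hat X$ be any reconstruction, causal or not, with $I(X;\hat X)\le R\tau$ and time-average mean square error at most $D>0$. Then
\[
\exp\Bigl(\frac1\tau\int_0^\tau\E\bigl[\ln\operatorname{Var}(X_t|\mathcal D_t)\bigr]dt\Bigr)\le D\,e^{2R\Gamma}.
\]
\end{cor}

\begin{IEEEproof}
(a) For $A=\{u_1,\dots,u_n\}$ we have $H(X_A)\le I(W;X)+\sum_iH(X_{u_i}|W)$. By the chain rule, this is \eqref{eq:guar} for $L(t,A)=H(X_t|X_A)$. Apply \eqref{eq:transfer}, and note that further conditioning reduces entropy.

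(b) Exponential weights with parameter $\gamma$ has regret at most $(\ln N)/\gamma+n\gamma/8$ in $n$ rounds \cite[Theorem 2.2]{CBL}. This is \eqref{eq:guar} with $B=(\ln N)/\gamma$ and with $r$ equal to the loss of any fixed expert plus $\gamma/8$. Apply \eqref{eq:transfer} and optimize $\gamma$.

(c) Fix $\theta>0$ and put $L(t,A)=\frac12\ln(1+\operatorname{Var}(X_t|X_A)/\theta)$. Let $\tilde X_A$ be $X_A$ plus independent Gaussian noises of variance $\theta$. Noisy observations give larger conditional variances, so the left side of \eqref{eq:guar} is at most $I(X_A;\tilde X_A)$. With $D_t=\E[(X_t-\hat X_t)^2]$, the Gaussian bound on differential entropy gives
\[
I(X_A;\tilde X_A)\le I(X;\hat X)+I(X_A;\tilde X_A|\hat X)\le R\tau+\sum_i\tfrac12\ln(1+D_{u_i}/\theta).
\]
By \eqref{eq:transfer} and Jensen's inequality, the time average of $\E[\ln(\theta+\operatorname{Var}(X_t|\mathcal D_t))]$ is at most $\ln(\theta+D)+2R\Gamma$. Let $\theta\to0$.
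\end{IEEEproof}

In (a), $W$ may be the complete output of an encoder designed for the source. If that output carries $R$ nats per unit time about $X$, it improves on the raw samples by at most $\Gamma R$ in time-average uncertainty.

The constant in (a) cannot be made smaller than $\Delta$ by coding. Let $X_t=\xi$ on $[0,\tau]$, where $\xi$ is a fair bit, and take $W=\xi$. Even if each packet carries the whole history up to its time stamp, the destination knows nothing about $\xi$ while $U(t)<0$. Hence
\begin{equation}\label{eq:onebit}
\int_0^\tau H(X_t|\mathcal D_t)\,dt\ge\ln2\int_0^\tau\Prob(\Delta(t)>t)\,dt\ \longrightarrow\ \Delta\ln2\qquad(\tau\to\infty).
\end{equation}

\section{Characterizing the Predictive Age for Selected Queuing Models}\label{sec:queues}

\begin{thm}\label{thm:three}
For all $\lambda,\mu>0$, the M/M/1/1, M/M/1/2 and M/M/1/2* queues satisfy $\Gamma=\Delta$. Their predictive ages are thus given by \eqref{eq:d1}--\eqref{eq:d3}.
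\end{thm}

By Theorem~\ref{thm:formula}, we need a chain that starts at the freshest sample. Its later steps must skip just enough samples to reproduce the law of the age. We start with the tools common to the three models.

In each model $S$ is a Markov renewal process whose points carry one of at most two marks. Its kernel $K$ is a matrix of measures on $(0,\infty)$. Row $j$ is the joint law of the distance to the next point and of its mark, given the present mark $j$. A row vector $m$ of measures gives the joint law of the position and mark of the first point. We denote the resulting set by $\mathcal S[m]$, and we write convolution as a product.

\begin{lem}\label{lem:rost}
Let $m$ and $m'$ be two such laws. Suppose that $m+\sigma K=m'+\sigma$ for a vector $\sigma$ of finite nonnegative measures. Then the process started from $m$ has a randomized stopping point with law $m'$. In particular, there is a coupling with $\mathcal S[m]\supset\mathcal S[m']$.
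\end{lem}

\begin{IEEEproof}
Let $\omega=m'+\sigma$ and $p=dm'/d\omega$. At each marked point $x$, stop with probability $p(x)$. The hypothesis reads $\omega=m+((1-p)\omega)K$. Iterating $n$ times writes $\omega$ as the expected occupation measure of those of the first $n$ points that are reached, plus a remainder at most $\omega K^n$. On each bounded interval the remainder tends to zero, because the steps are positive. So $\omega$ is the occupation measure up to and including the stop. The stopping point therefore has law $p\omega=m'$, which has mass one. The coupling follows from the strong Markov property.
\end{IEEEproof}

\begin{lem}\label{lem:chain}
Suppose that $S\supset\mathcal S[m']$ in a coupling in which the two sets have the same first point. Let $q$ be the law of the mark under $m'$. If
\begin{equation}\label{eq:cert}
qK+\sigma K=m'+\sigma
\end{equation}
for some finite $\sigma\ge0$, then $\Gamma=\Delta$.
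\end{lem}

\begin{IEEEproof}
Let $(G_1,J_1)$ be the first point of $\mathcal S[m']$ and its mark. Seen from this point, the rest of the process starts from $qK$. Apply the stopping rule of Lemma~\ref{lem:rost} to obtain a distance and a mark $(G_2,J_2)$ with law $m'$, and repeat from there. The sequence $(G_i,J_i)$ is a homogeneous Markov chain started in an invariant law. Hence $(G_i)$ is a chain with $G_1=\min S$.
\end{IEEEproof}

Put $\alpha=\lambda/(\lambda+\mu)$, $\beta=1-\alpha$ and $w=\alpha\beta$. Let $z$ denote the exponential law of rate $\lambda+\mu$. A power series in $z$ with absolutely summable coefficients is then a finite signed measure. We write $\succeq$ for coefficientwise order, which implies order as measures. We will use
\[
a=\frac{\alpha z}{1-\beta z},\qquad b=\frac{\beta}{1-\alpha z}=\beta+\alpha zb .
\]
The laws $a$ and $zb$ are exponential, with rates $\lambda$ and $\mu$.

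\subsection{M/M/1/1 Queue}

\subsubsection{Preliminary Calculations}
Looking backwards, the server alternates between idle periods with law $a$ and busy periods with law $zb$. The time stamps form a renewal process with $K=azb$. With probability $\alpha$ the server is busy at the present time, and the elapsed service must be traversed first. Hence $S=\mathcal S[m]$ with $m=(\beta+\alpha zb)K=bK$.

\subsubsection{Predictive Age}
We have
\[
1-K=\frac{1-z}{(1-\alpha z)(1-\beta z)},\qquad 1-b=\frac{\alpha(1-z)}{1-\alpha z}.
\]
Therefore $\sigma=\alpha^2z^2b$ satisfies $\sigma(1-K)=K(1-b)$. This is \eqref{eq:cert} with $m'=m$, so $\Gamma=\Delta$.

\subsection{M/M/1/2 Queue}

\subsubsection{Preliminary Calculations}
Generate the queue from a Poisson process of rate $\lambda+\mu$. Independently, each event is an arrival with probability $\alpha$. Otherwise it completes the service in progress, if there is one. Number the events backwards from the present. Let $N_0$ be the present number of packets in the system, and $N_i$ the number just before event $i$.

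By reversibility, $(N_i)$ is a stationary Markov chain on $\{0,1,2\}$. It moves up with probability $\alpha$ and down with probability $\beta$, and it stays put when the move is impossible. Its stationary law is $(\beta^2,w,\alpha^2)/(1-w)$. It is independent of the event times, so a number of steps with generating function $g$ takes a time with law $g(z)$.

State $1$ is entered exactly when a service begins, and it is left at the next event. The visits of $(N_i)$ to state $1$ therefore correspond to the transmitted packets, newest first. Consider a visit $N_i=1$. If $N_{i+1}=0$, the packet arrived at event $i+1$, and we give it mark $0$. If $N_{i+1}=2$, it had to wait, and we give it mark $1$. It is then the packet that filled the waiting place, so the index of its arrival is the index of the next visit to state $1$.

Let the row $V=(V_0,V_1)$ be the joint law of the distance from a visit to its time stamp and of the mark. Let the column $F=(F_0,F_1)^{\mathsf T}$ give the distance from the time stamp to the next visit, for each mark. Then
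\[
V=(\beta z,\ \alpha z^2b),\qquad F=(a,\ 1)^{\mathsf T},\qquad K=FV,
\]
and the distance between visits has law $\varphi=VF=\beta za+\alpha z^2b$.

The position of the first visit has law $a$ given $N_0=0$, and law $b$ given $N_0\ge1$. In the second case it belongs to the packet in service, which has not been delivered. Hence $S=\mathcal S[sV]$, where
\[
s=p_0a+(1-p_0)b\varphi,\qquad p_0=\frac{\beta^2}{1-w}.
\]

Define
\[
\chi=\frac{F_1-F_0}{1-\varphi},\qquad \psi_0=\frac{\beta F_0+\alpha F_1-s}{1-\varphi},\qquad \varepsilon=\beta-p_0=\frac{\alpha^2\beta}{1-w}.
\]
Direct calculation gives
\[
1-\varphi=\frac{(1-z)(1-wz^2)}{(1-\alpha z)(1-\beta z)},\quad
\frac{b-a}{1-\varphi}=\frac{\beta-\alpha^2z}{1-wz^2},\quad
\frac{1-b}{1-\varphi}=\frac{\alpha(1-\beta z)}{1-wz^2}.
\]
Since $\beta a+\alpha b-s=(1-p_0)b(1-\varphi)-\varepsilon(b-a)$, we obtain
\begin{equation}\label{eq:base}
\frac{\beta a+\alpha b-s}{\varepsilon(1-\varphi)}=\frac1{\alpha(1-\alpha z)}-\frac{\beta-\alpha^2z}{1-wz^2}.
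\end{equation}
For the present model, $F_1=b+(1-b)$, and it follows that
\begin{equation}\label{eq:mm12}
\chi=\frac{1-\alpha z}{1-wz^2},\qquad
\frac{\psi_0}{\varepsilon}=\frac1{\alpha(1-\alpha z)}+\frac{\alpha/\beta-\beta z}{1-wz^2}.
\end{equation}

If $\psi_0\succeq0$, then $\sigma=\psi_0V$ solves \eqref{eq:cert} with $m'=sV$. This condition fails when $\lambda<\mu$. We will then change the mark of the first point from $1$ to $0$ with a small probability. The next lemma covers both cases, and it will also apply to the M/M/1/2* queue.

\begin{lem}\label{lem:crit}
Let $\delta$ be a polynomial in $z$ with $0\preceq\delta\preceq sV_1$. Suppose that $\delta=0$, or that $\chi V$ is a vector of nonnegative measures. Put $\psi=\psi_0+(\delta-\delta(1))\chi$. If $\beta z\psi\succeq\delta$, then $\Gamma=\Delta$.
\end{lem}

\begin{IEEEproof}
Let $m'=sV+(\delta,-\delta)$. Its mark law is $q=(\beta+\delta(1),\alpha-\delta(1))$.

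If $\delta\ne0$, apply Lemma~\ref{lem:rost} to the identity $F_1V+(\chi V)K=F_0V+\chi V$. It shows that the continuation after mark $1$ contains a copy of the continuation after mark $0$. In either case, then, $S\supset\mathcal S[m']$ with the same first point.

Let $\sigma=\psi V+(-\delta,\delta)$. It is nonnegative, because $V_0=\beta z$ and $\beta z\psi\succeq\delta\succeq0$. The two sides of \eqref{eq:cert} are
\[
\bigl(qF+\psi\varphi+\delta(F_1-F_0)\bigr)V\qquad\text{and}\qquad(s+\psi)V .
\]
They are equal by the definition of $\psi$, and Lemma~\ref{lem:chain} applies.
\end{IEEEproof}

To check the condition on $\chi V$, we sum Erlang densities. For $x,y\ge0$, the measure $z(x-yz)/(1-wz^2)$ has density
\begin{equation}\label{eq:cosh}
(\lambda+\mu)e^{-v}\Bigl(x\cosh(\sqrt w\,v)-\frac{y}{\sqrt w}\sinh(\sqrt w\,v)\Bigr),\qquad v=(\lambda+\mu)t .
\end{equation}
It is nonnegative whenever $x\sqrt w\ge y$.

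\subsubsection{Predictive Age}
If $\lambda\ge\mu$, take $\delta=0$. In \eqref{eq:mm12}, the even coefficients of $\psi_0/\varepsilon$ are positive. The coefficient of $z^{2k+1}$ is $\alpha^{2k}-\beta w^k$, which is nonnegative because $w\le\alpha^2$. Lemma~\ref{lem:crit} gives $\Gamma=\Delta$.

Now let $\lambda<\mu$. Then $\sqrt w\ge\alpha$, so $z\chi\ge0$ by \eqref{eq:cosh}. Since $V/z\succeq0$, we have $\chi V\ge0$. Take
\[
\delta=\varepsilon\Bigl(wz^3+\frac{w^2}{1-w}z^4\Bigr).
\]
We have $sV_1\succeq p_0a\cdot\alpha z^2b\succeq\varepsilon\beta^2(z^3+z^4)$. Since $w\le\beta^2$ and $\alpha^2\le1-w$, it follows that $\delta\preceq sV_1$. The identities
\begin{align*}
\frac{\delta-\delta(1)}{\varepsilon}&=1+z-(1-wz^2)\Bigl(z+\frac{1+wz^2}{1-w}\Bigr),\\
\frac\alpha\beta-\beta z+(1+z)(1-\alpha z)&=\frac{1-wz^2}{\beta}
\end{align*}
cancel the denominator $1-wz^2$ in $\psi$, and give
\begin{align*}
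\frac\psi\varepsilon&=\frac1{\alpha(1-\alpha z)}+\frac1\beta-(1-\alpha z)\Bigl(z+\frac{1+wz^2}{1-w}\Bigr)\\
&=\frac1w-\frac1{1-w}+\frac{\alpha z}{1-w}+\Bigl(2\alpha-\frac w{1-w}\Bigr)z^2+\Bigl(\alpha^2+\frac{\alpha w}{1-w}\Bigr)z^3+\sum_{k\ge4}\alpha^{k-1}z^k .
\end{align*}
The constant term is positive because $w\le1/4$. The coefficient of $z^2$ is at least $\alpha$ because $\beta\le1-w$. The coefficient of $z^3$ is at least $\alpha w/(1-w)$, and the others are positive. Hence $\beta z\psi\succeq\delta$, and again $\Gamma=\Delta$.

\subsection{M/M/1/2* Queue}

\subsubsection{Preliminary Calculations}
Replacement does not change the chain $(N_i)$. It changes only the time stamp of a packet with mark $1$. If $N_i=1$ and $N_{i+1}=2$, then event $i+2$ is the last arrival before the service begins, so it is the one transmitted. After this event the backward chain is in state $1$ with probability $\beta$, and in state $2$ otherwise. Hence
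\[
V=(\beta z,\ \alpha z^2),\qquad F=(a,\ b)^{\mathsf T}.
\]
The laws $\varphi$ and $s$ are unchanged, $S=\mathcal S[sV]$ with $K=FV$, and Lemma~\ref{lem:crit} holds with the same proof. By \eqref{eq:base},
\[
\chi=\frac{\beta-\alpha^2z}{1-wz^2},\qquad\frac{\psi_0}{\varepsilon}=\frac1{\alpha(1-\alpha z)}-\chi .
\]

\subsubsection{Predictive Age}
If $\lambda\ge\mu$, take $\delta=0$. The odd coefficients of $\psi_0/\varepsilon$ are positive, and the coefficient of $z^{2k}$ is $\alpha^{2k-1}-\beta w^k\ge0$. Thus $\Gamma=\Delta$.

Now let $\lambda<\mu$. Then $\beta\sqrt w\ge\alpha^2$, so $\chi V\ge0$ by \eqref{eq:cosh}. Take
\[
\delta=\frac{\varepsilon w^2z^4}{1-w^2}.
\]
The coefficient of $z^4$ in $sV_1$ is at least $p_0\alpha^2\beta=\varepsilon\beta^2$. Since $\alpha^2\le1-w^2$, we have $\delta\preceq sV_1$. Moreover $1-(\delta-\delta(1))/\varepsilon=(1-w^2z^4)/(1-w^2)$, so
\[
\frac\psi\varepsilon=\frac1{\alpha(1-\alpha z)}-\frac{(1+wz^2)(\beta-\alpha^2z)}{1-w^2}.
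\]
Only the coefficients of $z^0$ and $z^2$ receive negative contributions. Because $\beta\le1-w^2$, these coefficients are at least $1/\alpha-1$ and $\alpha-w$, both positive. The coefficient of $z^3$ is at least $\alpha^2$, and $\beta\alpha^2\ge w^2/(1-w^2)$ for the same reason. Hence $\beta z\psi\succeq\delta$ and $\Gamma=\Delta$. This completes the proof of Theorem~\ref{thm:three}.\hfill$\blacksquare$

\section{Characterizing the Predictive Age for Other Systems}\label{sec:other}

\subsection{Networks With Priority for Fresh Packets}

Consider a system driven by a stationary marked Poisson process. Its points are the sampling times and, possibly, ticks of link clocks. The marks hold the service requirements and random choices of the packets. We say that the system gives \textit{priority to fresh packets} if a shift-invariant function of the input on $[u,t)$ determines whether a packet generated at $u$ is delivered before $t$.

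This class contains the M/G/$\infty$ queue and the preemptive last-come-first-served M/G/1 queue. It also contains networks of any topology, with Poisson sampling and general service times, in which fresher packets preempt older ones on every link \cite{Bedewy}.

\begin{thm}\label{thm:fresh}
A Poisson-driven system with priority for fresh packets and finite average age has $\Gamma=\Delta$.
\end{thm}

\begin{IEEEproof}
Let $u_0=t$, and let $u_{i+1}$ be the largest time stamp delivered before $u_i$. Almost surely there is no delivery at the fixed time $t$, so $u_0-u_1=\Delta(t)$.

The event $\{u_1\ge u\}$ depends only on the input on $[u,t)$. Thus $t-u_1$ is a stopping time for the input read backwards from $t$. By the strong Markov property, the input before $u_1$, seen from $u_1$, is independent of $u_1$ and has the law of the input before $t$, seen from $t$. By induction, the steps $u_{i-1}-u_i$ are independent and identically distributed. Every $u_i$ with $i\ge1$ has been delivered by time $t$. The steps therefore form a chain with mean $\Delta$.
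\end{IEEEproof}

Suppose, in particular, that each link acts only at the ticks of its own Poisson clock, when it forwards the freshest sample held by the sender \cite{YatesNet}. Compare this with an arbitrary scheme that observes $X$ at the same times and may forward anything the sender knows at each tick. For the one-bit source, that scheme learns nothing until a sample taken after time $0$ can reach the destination along a sequence of ticks. This happens exactly when $U(t)\ge0$ in the original system. By \eqref{eq:onebit}, forwarding the freshest raw sample has the best constant among all these schemes, including coded and value-dependent ones.

\subsection{Nearly Periodic Sampling}

We next show that $\Gamma=\Delta$ is not true in general. Our second example concerns a source that samples at will and feeds a non-preemptive exponential server of rate $1$. The age-optimal policy \cite{Lazy,Wait} takes a new sample as soon as the server is free and a time $\theta$ has passed since the previous sample. Here $\theta^2=2e^{-\theta}$, so $\theta\approx0.901$, and $\Delta=1+\theta\approx1.90$. The zero-wait policy samples as soon as the server is free, and has $\Delta=2$.

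\begin{thm}\label{thm:alias}
(a) The M/D/1/1 queue with unit service time has $\Gamma\ge\lambda^2/(16(1+\lambda))$. Hence $\Gamma\to\infty$ as $\lambda\to\infty$, while $\Delta\to3/2$.

(b) The age-optimal policy above has $\Gamma\ge1+\theta e^\theta>3.2$. The zero-wait policy has $\Gamma=2$.
\end{thm}

\begin{IEEEproof}
For measurable $T\subset[0,\infty)$, let $\zeta$ be the first time stamp in $T$ of a transmitted packet. Take $X_t=Y_t=\xi\,1_T(t)$ with a fair bit $\xi$, and use the logarithmic loss. The Bayes predictor has guarantee $(\ln2,0)$. Every destination rule has expected loss at least $\ln2$ at the times in $T\cap[0,\zeta]$. Letting $\tau\to\infty$ gives
\[
\Gamma\ge\E\bigl|T\cap[0,\zeta]\bigr|,
\]
where $|\cdot|$ is Lebesgue measure. Let $t_1$ be the first nonnegative time stamp of a transmitted packet.

(a) Take $T=\bigcup_{j\ge0}[j,j+\frac12)$. The spacings of the time stamps are $1+E_i$, with independent exponential $E_i$ of rate $\lambda$. So $t_1$ has density $\lambda/(1+\lambda)$ on $[0,1]$. Given $t_1=x\in(\frac12,1)$, let $N$ be the number of partial sums of the $E_i$ below $1-x$. It has mean $\lambda(1-x)$. The next $N$ time stamps avoid $T$, so $|T\cap[0,\zeta]|\ge N/2$. Integrating over $x$ gives the bound. The average age is $1+\E[(1+E_1)^2]/(2\E[1+E_1])$, which tends to $3/2$.

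(b) Take $T=\bigcup_{j\ge0}[j\theta,j\theta+\eta)$ with $0<\eta<\theta$. Since $t_1$ has a density, $\Prob(t_1\in T)\to0$ as $\eta\to0$. Condition on a value $t_1\notin T$. The later spacings are $\theta+O_i$, where $O_i$ is the excess of a service time over $\theta$ and $\E[O_i]=e^{-\theta}$. The distinct positive partial sums of the $O_i$ form a Poisson process of rate $1$.

Let $N$ be the number of spacings from $t_1$ to $\zeta$. Then $v=O_1+\dots+O_N$ is the first point of this Poisson process in a $\theta$-periodic set of density $\eta/\theta$. The measure of that set in $[0,v]$ has mean $1$ and is at most $(v+\theta)\eta/\theta$. Hence $\E[v]\ge\theta/\eta-\theta$. Two applications of Wald's identity give
\[
\E[\zeta-t_1]=\E[N](\theta+e^{-\theta})=(1+\theta e^\theta)\,\E[v].
\]
Since $|T\cap[0,\zeta]|\ge\zeta\eta/\theta$, we obtain $\Gamma\ge\Prob(t_1\notin T)(1+\theta e^\theta)(1-\eta)$. Let $\eta\to0$.

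Under the zero-wait policy, $S$ is a Poisson process of rate $1$ without its first point. The even-numbered points of that Poisson process form a chain with mean step $2=\Delta$.
\end{IEEEproof}

\subsection{Choosing the Samples to Transmit}

The failures above are caused by the positions of the samples. They can be repaired, up to an absolute constant, without changing when packets are sent or delivered.

\begin{thm}\label{thm:repair}
Consider any system as in Section~\ref{sec:model}, with average age $\Delta$. Suppose that the source can sample at will, store samples, and learn of deliveries instantly. Keep the times $(t_k,t'_k)$, but let packet $k$ carry, besides $t_k$, any one time-stamped sample taken no later than $t_k$. Then there is a randomized choice of samples, independent of the task and of the sample values, under which \eqref{eq:conv} is achievable with $c=150\Delta$ for every task and guarantee.
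\end{thm}

\begin{IEEEproof}
\textit{A maximal inequality.} Let $U^n$ be the $n$th iterate of $U$, defined from the original times $(t_k,t'_k)$. Put
\[
\Delta^*(t)=\sup_{n\ge1}\frac{t-U^n(t)}{n}.
\]
For $y\in[U(v),v]$ we have $\Delta(y)\ge y-U(v)$. Let $g_1,\dots,g_n$ be the successive steps from $t$ to $U^n(t)$, and let $h$ be their sum. For $0<\gamma<1$, convexity gives
\[
\frac1h\int_{t-h}^t\Delta(y)^\gamma dy\ge\frac{\sum_ig_i^{1+\gamma}}{(1+\gamma)h}\ge\frac{(h/n)^\gamma}{1+\gamma}.
\]
The dominated ergodic theorem \cite[Section 1.6]{Krengel} bounds the $L^p$ norm of the supremum of one-sided time averages of a stationary process by $p/(p-1)$ times the $L^p$ norm of the process, for $p>1$. With $p=1/\gamma$ it yields $\E[\Delta^*(t)]\le\bigl(\frac{1+\gamma}{1-\gamma}\bigr)^{1/\gamma}\Delta$. Letting $\gamma\to0$ gives $\E[\Delta^*(t)]\le e^2\Delta$.

\textit{The policy.} Let $\ell_j=2^{j-1}\Delta$ for $j\ge0$. Cell $i\ge0$ of level $j$ is $[(2i-1)\ell_j,(2i+1)\ell_j)$. The source takes one sample at an independent uniform time in each cell, using a dummy sample if that time is outside $[0,\tau]$. It releases the sample at the end of the cell. Thus the samples of level at least $j$ are released one at a time, at the positive multiples of $\ell_j$.

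The source puts one released sample into every packet until one of these packets is delivered. It then moves at once to a waiting sample of the highest level, or waits for the next release. A sample that is current at time $u$ is delivered by time $v$ whenever $U(v)\ge u$. By induction, a source that is busy throughout $[u,t]$ completes at least $n$ samples in $(u,t]$ whenever $U^n(t)\ge u$.

\textit{What has been delivered.} Let $J=J(t)$ be the least $j$ with $\ell_j\ge\frac52\Delta^*(t)$. We claim that every level-$J$ sample released by $t-2\ell_J$ has been delivered by time $t$.

Otherwise, let $[u,t]$ be the maximal interval on which some released sample of level at least $J$ is undelivered. Then $t-u\ge2\ell_J$. In $(u,t]$ the source completes at least $\lfloor(t-u)/\Delta^*(t)\rfloor$ samples. All but possibly the first have level at least $J$, and so were released in $[u,t]$. Their number exceeds
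\[
\frac52\,\frac{t-u}{\ell_J}-2\ \ge\ \frac{t-u}{\ell_J}+1 .
\]
This is impossible, because the right side bounds the number of such releases.

\textit{The destination rule.} If $t$ lies in cell $i$ of level $j$, let $A_j(t)$ be the set of nonnegative sampling times of the cells $i-2,i-4,\dots$ of that level. The destination computes $J(t)$ from the packet times and applies the predictor to $A_{J(t)}(t)$. By the claim, it holds these samples.

Fix $j$. Apply \eqref{eq:guar} separately to the sampling times in $[0,\tau]$ of the even cells and of the odd cells. Taking expectations, adding, and multiplying by the cell length $2\ell_j$ gives
\[
\int_0^\tau\E[L(t,A_j(t))]\,dt\le4\ell_jB+\int_0^\tau r(t)\,dt .
\]
The index $J(t)$ is independent of the sampling times and of the task, and its law does not depend on $t$. Averaging over this law gives \eqref{eq:conv} with $c=4\E[\ell_J]$. Finally $\ell_J\le\Delta/2+5\Delta^*(t)$, so $c\le(2+20e^2)\Delta<150\Delta$.
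\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab:num} evaluates Theorem~\ref{thm:three} for $\mu=1$. The average peak ages from \cite{Costa} are shown in parentheses. Of the two metrics studied there, it is the average age that gives the worst-case constant for estimation.

\begin{table}[h]
\centering
\caption{Predictive age, with the average peak age in parentheses. Service rate $\mu=1$.}
\label{tab:num}
\begin{tabular}{c|ccc}
$\lambda$&M/M/1/1&M/M/1/2&M/M/1/2*\\\hline
0.5&3.33 (4.00)&3.29 (3.67)&3.17 (3.56)\\
1&2.50 (3.00)&2.67 (3.00)&2.42 (2.75)\\
2&2.17 (2.50)&2.64 (2.83)&2.20 (2.39)\\
10&2.01 (2.10)&2.90 (2.92)&2.08 (2.09)
\end{tabular}
\end{table}

At $\lambda=10$ the M/M/1/1 queue discards $91\%$ of the samples, more than either of the other policies, and yet it has the smallest predictive age. Consider any finite-alphabet source whose path on $[0,\tau]$ has entropy $h\tau$. By Corollary~\ref{cor:est}, this queue leaves a time-average uncertainty of at most $2.01h$, however long the memory of the source. The M/M/1/2 and M/M/1/2* queues deliver the same fraction of the samples, but their constants at this load differ by $40\%$.

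\section{Final Remarks}\label{sec:final}

We have expressed the worst-case cost of delayed and discarded samples as a property of the delivered time stamps alone. For the three packet management policies of \cite{Costa}, and for Poisson-driven networks with priority for fresh packets, this cost is exactly the average age. The known age formulas for these systems are therefore sharp constants for estimation of arbitrary processes. For nearly periodic sampling the age can be misleading, and the choice of samples matters.

We have not determined the non-preemptive policy with the smallest predictive age. Theorem~\ref{thm:alias} shows that it need not be the age-optimal one. We have also not tried to optimize the constant in Theorem~\ref{thm:repair}, or to remove its need for acknowledgments.

\end{document}
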